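\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\EE}{\mathbb E}
\newcommand{\FF}{\mathbb F}
\newcommand{\Rc}{\mathcal R}
\newcommand{\ep}{\epsilon}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\begin{document}

\title{On the Optimality of Gel'fand--Pinsker Coding for Conveying the Interference:\\ a Counterexample and a High-Rate Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A codeword that is pre-coded against a known interference carries side information about that interference. We ask whether any code can trade message rate for such information better than single-letter Gel'fand--Pinsker binning does. For finite alphabets we show:
(1) that in general it can: the single-letter lower bound on the capacity--distortion function with non-causal state information can be loose by arbitrarily many bits, and no fixed multi-letter extension of it is tight for all channels;
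(2) that this bound is exact when the message rate has a large enough weight, if the channel has positive transition probabilities and no equivalent inputs and the distortion measure is squared error or generic; under an explicit non-degeneracy condition this gives the trade-off on an interval of rates ending at capacity;
(3) that on positive cognitive interference channels in strong interference, without equivalent inputs and with a cognitive receiver that does not know the i.i.d.\ primary codebook, the ``primary decodes cognitive'' scheme maximizes $\mu R_1+R_2$ for all large $\mu$.
\end{abstract}

\section{Introduction}

In the \emph{cognitive interference channel}~\cite{DMT} the cognitive transmitter knows the message of the primary user, and can pre-code against the primary signal by Gel'fand--Pinsker binning~\cite{GP}. Rini, Tuninetti and Devroye~\cite{RTD} observed that a receiver that decodes the pre-coded codeword $U^N$ gains side information about the interference. In Gaussian noise, they found that detuning the pre-coder by $\ep$ costs the cognitive user a rate of order $\ep^2$ and gives the primary user a rate of order $\ep$. This partial ``pre-cancellation'' does not meet their outer bound, which leaves open whether the scheme or the bound is at fault.

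The underlying question is not specific to Gaussian noise. An encoder sends a message over a channel whose state it knows in advance, and some receiver wants to learn that state. With binning, the receiver estimates each state symbol from one symbol of $U^N$ and one channel output. Can another code do better at the same rate?

\smallskip\noindent
{\bf Past work.}
The capacity of the discrete cognitive interference channel is known for special classes, including very strong interference~\cite{MYK}, semi-deterministic channels~\cite{RTDdm} and cognitive-more-capable channels~\cite{Vaezi}. Gaussian results are collected in~\cite{RTDg}. When the receiver of the message also estimates the state, binning gives the inner bound of Sutivong~\cite{Sut}. That bound is tight for the quadratic Gaussian problem~\cite{SCCK}. The trade-off is also known when state knowledge is measured by mutual information~\cite{KSC}, and when the encoder is causal or strictly causal~\cite{CKM}. To our knowledge its tightness for a general non-causal encoder has remained open; see~\cite{CKM}. The obstacle is that the auxiliary variable of the Gel'fand--Pinsker converse does not contain the future outputs, which the estimator uses.

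Our converse describes auxiliaries by their posteriors as in~\cite{WW}, and one step uses an auxiliary receiver in the sense of~\cite{GN}. It is related in spirit to the study of good codes in~\cite{SV}. Algebraic codes have been known to beat random codes since~\cite{KM}, and multi-letter codes improve on the Han--Kobayashi and Marton regions~\cite{NXY,HLL}. Our counterexample has only one encoder and one decoder.

\smallskip\noindent
{\bf Contributions.}
For finite alphabets, we:
\\1) Prove that single-letter binning exactly maximizes the message rate plus a small multiple of the information delivered about the state (Th.~\ref{thm:main}). The channels must be positive, with no equivalent inputs, and any distortion measure must satisfy a smoothness condition.
\\2) Deduce, under these conditions, exact high-rate results for state estimation (Th.~\ref{thm:est}) and for the scheme of~\cite{RTD} in strong interference with an oblivious cognitive receiver (Th.~\ref{thm:cog}).
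\\3) Show that the inner bound of~\cite{Sut} is not tight in general, even when no message is sent (Th.~\ref{thm:counter}).

\smallskip\noindent
{\bf Organization.}
Section~\ref{sec:model} gives the models and the known results that we use. Section~\ref{sec:conv} proves the converse, Section~\ref{sec:app} derives the capacity results, and Section~\ref{sec:counter} presents the counterexample. Section~\ref{sec:end} concludes.

\section{Channel model and known results}
\label{sec:model}

Logarithms are in base 2. The input, state and output alphabets are finite. The state $S^N$ is i.i.d.\ with law $P_S$ of full support, and is independent of the message $W$. The input $X^N$ is a possibly random function of $(W,S^N)$. With $V=(X,S)$, the memoryless channels $T(y|v)$ and $T'(z|v)$ produce $Y^N$ and $Z^N$ without feedback. Only their marginals matter, so we take $Y$ and $Z$ independent given $V$. The capacity of the link to $Y$ is~\cite{GP}
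\[
C=\max_{P_{UX|S}} I(U;Y)-I(U;S).
\]

We call the channel \emph{regular} if there are at least two inputs, all entries of $T$ and $T'$ are positive, and $T(\cdot|x,s)\ne T(\cdot|x',s)$ whenever $x\neq x'$. For non-trivial alphabets this excludes only a closed null set of channels. A regular channel has $C>0$.

\emph{State estimation.} Here $Z$ is constant. From $Y^N$ the receiver decodes $W$ and forms an estimate $\hat S^N$. The distortion measure $\rho(s,\hat s)$ is continuous on a compact reconstruction alphabet. The achievable region is the closure of the pairs $(R,D)$ attainable with vanishing error probability and $\limsup\frac1N\sum_i\EE\rho(S_i,\hat S_i)\le D$.

\begin{thm}{\bf Inner bound of~\cite{Sut}.}
\label{thm:sut}
The set $\Rc_1$ of pairs with
\[
0\le R\le I(U;Y)-I(U;S),\qquad D\ge \EE\rho(S,\hat s(U,Y)),
\]
for some $P_{UX|S}$ and some map $\hat s$, is achievable.
\end{thm}

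We write $\Rc_L$ for this bound applied to blocks of $L$ channel uses and normalized by $L$.

\emph{The cognitive interference channel.} Here $X$ and $S$ are the cognitive and primary inputs, $Y$ and $Z$ are the cognitive and primary outputs, and $W=W_1$. The cognitive receiver is \emph{oblivious} in the sense of~\cite{SSSK,DTD}. That is, a random primary codebook $F$, independent of the messages, is known to every node except this receiver, and $S^N(W_2,F)$ is i.i.d.\ with the fixed law $P_S$. The cognitive input is $X^N(W_1,W_2,F)$. \emph{Strong interference} means that $I(X;Y|S)\le I(X;Z|S)$ for every law of $(X,S)$. It implies~\cite{CEG} that, for every $s^N$ and every law of $X^N$,
\begin{equation}
I(X^N;Y^N|S^N\!=s^N)\le I(X^N;Z^N|S^N\!=s^N).
\label{eq:strong}
\end{equation}

\begin{thm}{\bf ``Primary decodes cognitive'' scheme of~\cite[Sec.~III-A]{RTD}.}
\label{thm:rtd}
The non-negative pairs with
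\begin{equation}
\begin{aligned}
R_1&\le I(U;Y)-I(U;S),\\
R_2&\le I(S;Z,U),\\
R_1+R_2&\le I(X,S;Z),
\end{aligned}
\label{eq:rtd}
\end{equation}
for some $P_{U|S}$ and $X=x(U,S)$, are achievable.
\end{thm}

In this scheme the cognitive receiver decodes only $U^N$, so it does not need $F$.

We also use the Csisz\'ar--K\"orner identity~\cite{CK}: with $O_i=(W,Y^{i-1},S_{i+1}^N)$,
\begin{equation}
H(Y^N|W)-H(S^N|W)=\sum_i\big[H(Y_i|O_i)-H(S_i|O_i)\big].
\label{eq:ck}
\end{equation}

\section{A new converse}
\label{sec:conv}

Throughout this section the channel is regular.

\subsection{The optimal auxiliary}

Let $\mathcal P$ be the simplex of laws of $V$. A subscript $p$ means that a quantity is computed with $V\sim p$. The Bayes risk is
\[
B(p)=\min_{\hat s(\cdot)}\EE_p\,\rho(S,\hat s(Y)).
\]
We describe an auxiliary $U$ by the law $m$ of its posterior $P_{V|U}$. Thus $m$ ranges over the compact convex set of probability measures on $\mathcal P$ whose mean $\bar p$ has state marginal $P_S$. Define
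\begin{align*}
r_1(m)&=H_{\bar p}(Y)-H(S)+\textstyle\int[H_p(S)-H_p(Y)]\,dm,\\
r_2(m)&=H(S)-\textstyle\int H_p(S|Z)\,dm,\\
r_3(m)&=I_{\bar p}(V;Z),\qquad r_4(m)=-\textstyle\int B\,dm.
\end{align*}
The first three are the right sides of~\eqref{eq:rtd}. All four are continuous and concave, and by Carath\'eodory's theorem finitely supported $m$ attain all their values. For $\ep=(\ep_2,\ep_3,\ep_4)\in[0,1]^3$ put
\[
J_\ep=r_1+\ep_2r_2+\ep_3r_3+\ep_4r_4,\qquad J_\ep^*=\max_m J_\ep(m).
\]
Fix a maximizer $m_\ep$, and let $Q_\ep,Q'_\ep$ be the laws of $Y,Z$ under it.

\begin{lem}
\label{lem:dual}
There are uniformly bounded functions $\xi_\ep(s)$ such that
\begin{align*}
d_\ep(p)={}&H_p(Y)-H_p(S)+\EE_p[\log Q_\ep(Y)+\xi_\ep(S)]\\
&+\ep_2H_p(S|Z)-\ep_3\EE_p\log\tfrac{T'(Z|V)}{Q'_\ep(Z)}+\ep_4B(p)
\end{align*}
is non-negative on $\mathcal P$ and, for all $m$,
\begin{equation}
J_\ep^*-J_\ep(m)=\textstyle\int d_\ep\,dm+D(\bar p_Y\|Q_\ep)+\ep_3D(\bar p_Z\|Q'_\ep).
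\label{eq:gap}
\end{equation}
\end{lem}

\begin{proof}
The function $\psi(p)=\EE_p\xi_\ep(S)-d_\ep(p)$ does not involve $\xi_\ep$. By substitution, $J_\ep(m)$ equals $\int\psi\,dm-(1-\ep_2)H(S)$ minus the two divergence terms in~\eqref{eq:gap}. These terms are of second order along any segment leaving $m_\ep$, so $m_\ep$ also maximizes $\int\psi\,dm$. That maximum is a concave function of the prescribed state marginal, bounded uniformly in $\ep$. At the interior point $P_S$ it has a supporting linear function $\xi_\ep$ with uniformly bounded coefficients. Hence $d_\ep\ge0$ and $\int d_\ep\,dm_\ep=0$, which gives~\eqref{eq:gap}.
\end{proof}

We drop the subscript from $d_\ep,Q_\ep,\xi_\ep$ when $\ep=0$. Below, $c$ and $K$ are positive constants that may change from line to line. They do not depend on $N$, on the code, or on $\ep$ once $\ep$ is small.

A \emph{strategy} is a map $u$ from states to inputs. Let $\iota_u(p)=\Pr_p[X\ne u(S)]$ and $F_u=\{p:\iota_u(p)=0\}$. Let $p^u$ be the point of $F_u$ with the same state marginal as $p$. For $Y^*=Y$ or $Y^*=(Y,Z)$, positivity gives three facts.
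\begin{itemize}
\item[(P1)] There is $\eta<1$ with $D(p_{Y^*}\|q_{Y^*})\le\eta D(p_S\|q_S)$ for $p,q\in F_u$. Indeed, a positive channel is a mixture of a useless channel and another channel.
\item[(P2)] $I_p(X;Y,Z|S)\le K\iota_u(p)$. Indeed, the left side is at most the mean divergence between the channel rows of $(X,S)$ and $(u(S),S)$.
\item[(P3)] $H_p(Y^*)$ is smooth and $H_p(Y^*|S)$ is Lipschitz on $\mathcal P$.
\end{itemize}
If $q_S$ has full support, put
\[
g_q(x,s)=\log q_S(s)+\xi(s)-\sum_yT(y|x,s)\log\frac{q_Y(y)}{Q(y)}.
\]
Then, for every $p$,
\begin{equation}
d(p)=\EE_p\,g_q+D(p_S\|q_S)-D(p_Y\|q_Y).
\label{eq:expand}
\end{equation}

\begin{lem}
\label{lem:atoms}
The zeros of $d$ form a finite set $\{p_u:u\in\mathcal U\}$, indexed by distinct strategies, where $p_u\in F_u$ has full state support. The function $g_{p_u}(x,s)$ is zero for $x=u(s)$ and positive otherwise. Moreover $(Q_\ep,\xi_\ep)\to(Q,\xi)$ as $\ep\to0$.
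\end{lem}

\begin{proof}
Let $d(q)=0$. Moving mass $t$ to a state missing from $q$ would change $d$ by $-t\log(1/t)+O(t)<0$. So $q_S$ has full support. Inserting $p=(1-t)q+tp'$ in~\eqref{eq:expand} and letting $t\to0$ shows $g_q\ge0$. Since $\EE_qg_q=0$, the function $g_q$ vanishes on the support of $q$.

Suppose that $q(x,s)>0$ and $g_q(x',s)=0$ with $x'\ne x$. Moving the mass of $(x,s)$ to $(x',s)$ gives $p$ with $\EE_pg_q=0$, $p_S=q_S$ and $p_Y\ne q_Y$. Then $d(p)<0$, which is impossible. So $g_q(\cdot,s)$ has a single zero $u(s)$, and $q\in F_u$. By~\eqref{eq:expand} and (P1), $d$ has no other zero on $F_u$.

A limit point $(Q^*,\xi^*)$ of $(Q_\ep,\xi_\ep)$ defines a function $d^*\ge0$ that satisfies~\eqref{eq:gap} with $\ep=0$. Taking $m=m_0$ gives $Q^*=Q$, and $d^*(p_u)=0$ for each $p_u$ in the support of $m_0$. The condition $g_{p_u}(u(s),s)=0$ then holds with both $\xi$ and $\xi^*$, so $\xi^*=\xi$.
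\end{proof}

We call the points $p_u$ \emph{atoms}. They do not depend on $\rho$. We call $\rho$ \emph{regular} if $B$ is twice continuously differentiable near each atom, and we assume this for the rest of the section. Squared error is always regular, since then $B(p)=\EE_p\mathrm{Var}_p(S|Y)$. A finite distortion matrix is regular if the Bayes estimate is unique at each atom and each output. This excludes only finitely many hyperplanes of matrices.

Let $a_u$ minimize $d_\ep$ on $F_u$, for $u\in\mathcal U$. Since $d_\ep\to d$ uniformly, $a_u\to p_u$ as $\ep\to0$. Define
\begin{align*}
\delta_u(p)&=\iota_u(p)+\|p_S-(a_u)_S\|_1^2, & \delta(p)&=\min_{u\in\mathcal U}\delta_u(p),
\end{align*}
and let $\hat u(p)$ attain the minimum. The linear functions $\ell_u(p)=\EE_p\,g_{a_u}(u(S),S)$ tend to zero with $\ep$, by Lemma~\ref{lem:atoms}.

\begin{lem}
\label{lem:growth}
For small $\ep$ and all $p\in\mathcal P$,
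\begin{gather}
c\,\delta(p)\le d(p)-\ell_{\hat u(p)}(p)\le K\delta(p),\label{eq:growth}\\
d_\ep(p)\ge c\,\delta(p).\label{eq:growth2}
\end{gather}
\end{lem}

\begin{proof}
Put $u=\hat u(p)$ and $q=a_u$. By~\eqref{eq:expand},
\begin{align*}
d(p)-\ell_u(p)={}&\EE_p[g_q(X,S)-g_q(u(S),S)]\\
&+[D(p_S\|q_S)-D(p^u_Y\|q_Y)]\\
&+[D(p^u_Y\|q_Y)-D(p_Y\|q_Y)].
\end{align*}
The first term lies between $c\iota_u(p)$ and $K\iota_u(p)$, by Lemma~\ref{lem:atoms}. The second is comparable to $\|p_S-q_S\|_1^2$, by (P1) and because $q_S$ is bounded away from zero. The third is $O(\iota_u(p)\sqrt{\delta(p)})$, because $p_Y^u$ and $p_Y$ differ by $O(\iota_u(p))$ and both lie within $O(\sqrt{\delta(p)})$ of $q_Y$. This proves~\eqref{eq:growth} when $\delta(p)$ is below a fixed constant. Otherwise $p$ stays a fixed distance from the atoms, so $d(p)$ is bounded below, while $\ell_u\to0$.

For~\eqref{eq:growth2}, consider $f=d_\ep-(d-\ell_u)$. It tends to zero uniformly, and so do its first two derivatives on a fixed neighborhood of $p_u$. Also $f(a_u)=d_\ep(a_u)\ge0$. The derivative of $f$ along $F_u$ vanishes at $a_u$, since this is true of both $d_\ep$ and $d-\ell_u$. Passing from $a_u$ to $p^u$ and then to $p$ gives $f(p)\ge-o(1)\delta_u(p)$ near $p_u$. Elsewhere the same bound follows from uniform convergence. Now add~\eqref{eq:growth}.
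\end{proof}

\subsection{Comparing posteriors}

\begin{lem}
\label{lem:nested}
Let $\ep$ be small, and let $\pi$ and $\pi'$ be the posteriors of $V$ given a coarser and a finer observation, respectively. Write $\Delta=\EE\delta(\pi)$ and $\Delta'=\EE\delta(\pi')$. Then:
\begin{itemize}
\item[(a)] $|\EE f(\pi)-\EE f(\pi')|\le K_f(\Delta+\Delta')$ for each bounded $f$ that is twice continuously differentiable near the atoms;
\item[(b)] $\EE d(\pi)-\EE d(\pi')\ge c\Delta-K\Delta'$;
\item[(c)] $\Delta'\le K\Delta+K\,\EE[H_\pi(S|Y^*)-H_{\pi'}(S|Y^*)]$.
\end{itemize}
\end{lem}

\begin{proof}
Put $u=\hat u(\pi)$ and $u'=\hat u(\pi')$. Since $\EE[\pi'|\pi]=\pi$, an affine function selected by $u$ has the same expectation at $\pi$ and at $\pi'$. In particular $\EE\iota_u(\pi')\le\Delta$.

If $u\ne u'$, choose $s$ with $u(s)\ne u'(s)$. Then
\[
(a_{u'})_S(s)-\sqrt{\delta(\pi')}\le\pi'_S(s)\le\iota_u(\pi')+\iota_{u'}(\pi'),
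\]
so $\iota_u(\pi')+\delta(\pi')\ge c$. Therefore
\begin{equation}
\Pr[u\ne u']\le K(\Delta+\Delta').
\label{eq:agree}
\end{equation}

(a) Let $f_u$ be the affine tangent of $f$ at $a_u$. Then $|f-f_u|\le K_f\delta_u$ on $\mathcal P$, and $\EE f_u(\pi)=\EE f_u(\pi')$. By~\eqref{eq:agree}, replacing $f_u(\pi')$ by $f_{u'}(\pi')$ changes the expectation by at most $K_f(\Delta+\Delta')$.

(b) By~\eqref{eq:growth}, the left side is at least $c\Delta-K\Delta'+\EE[\ell_u(\pi')-\ell_{u'}(\pi')]$. By~\eqref{eq:agree}, the last term is $o(1)(\Delta+\Delta')$ as $\ep\to0$.

(c) Let $b_u(s|y^*)$ be the posterior of $S$ given $Y^*$ under $a_u$, and put
\[
\Gamma_u(p)=-\EE_p\log b_u(S|Y^*)-H_p(S|Y^*).
\]
On $F_u$ this equals $D(p_S\|(a_u)_S)-D(p_{Y^*}\|(a_u)_{Y^*})$. By (P3), $|\Gamma_u(p)-\Gamma_u(p^u)|\le K\iota_u(p)$. With (P1) we get $\Gamma_u\le K\delta_u$ and $\delta_u\le K(\Gamma_u+\iota_u)$. The first term of $\Gamma_u$ is linear, so
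\[
\EE\Gamma_u(\pi')=\EE\Gamma_u(\pi)+\EE[H_\pi(S|Y^*)-H_{\pi'}(S|Y^*)].
\]
The claim follows from $\Delta'\le\EE\delta_u(\pi')$.
\end{proof}

Now fix any encoder. Let $Y^{\setminus i}$ denote all outputs except $Y_i$. Let $\tilde Y^N$ be $Y^N$ with each symbol erased independently with probability $\kappa$. We use the posteriors $\pi_i^j$ of $V_i$ given $W$ and the following observations:
\[
\begin{array}{c|l}
j&\text{observation}\\\hline
0&Y^{i-1},\ S_{i+1}^N\\
1&Y^{\setminus i},\ S_{i+1}^N\\
2&Y^{\setminus i}\\
3&Y^{\setminus i},\ Z^{\setminus i},\ S_{i+1}^N\\
4&\tilde Y^{i-1},\ S_{i+1}^N
\end{array}
\]
Up to the independent erasure pattern, these are nested as $4\subset0\subset1\subset3$ and $2\subset1$. Each is independent of $(Y_i,Z_i)$ given $V_i$. Write $\av{f}{j}=\sum_i\EE f(\pi_i^j)$ and $\Delta_j=\av{\delta}{j}$. For example, $\av{H(S|Y)}{1}=H(S^N|Y^N,W)$.

Observation 0 is the Gel'fand--Pinsker auxiliary. The next lemma shows that it controls the observations that contain the future.

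\begin{lem}
\label{lem:key}
For small $\ep$, $\;\Delta_1+\Delta_2+\Delta_3\le K\Delta_0$.
\end{lem}

\begin{proof}
\emph{Bound on $\Delta_1$.} By~\eqref{eq:ck},
\begin{align*}
&\av{H(S|Y)}{1}\\
&=H(S^N|W)-H(Y^N|W)+H(Y^N|S^N,W)\\
&\ge\av{H(S)-H(Y)+H(Y|V)}{0}\\
&=\av{H(S|Y)}{0}-\av{I(X;Y|S)}{0}.
\end{align*}
Thus (P2) and Lemma~\ref{lem:nested}(c) give $\Delta_1\le K\Delta_0$.

\emph{Bound on $\Delta_2$.} Let $E$ be the erasure pattern. Applying~\eqref{eq:ck} to $\tilde Y^N$ gives
\[
H(\tilde Y^N|W,E)-H(S^N|W)=\av{(1-\kappa)H(Y)-H(S)}{4}.
\]
Conditioning each erased symbol on all the other outputs gives
\[
H(Y^N|W)-H(\tilde Y^N|W,E)\ge\kappa\av{H(Y)}{2}.
\]
Add these and use~\eqref{eq:ck} once more. Since $d(p)$ differs from $H_p(Y)-H_p(S)$ by a linear function, we obtain
\begin{align}
&\av{d}{4}-\av{d}{0}+\kappa\big[\av{H(Y)}{2}-\av{H(Y)}{1}\big]\nonumber\\
&\qquad\le\kappa\big[\av{H(Y)}{4}-\av{H(Y)}{1}\big].
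\label{eq:erase}
\end{align}
The bracket on the left is at least $\av{d}{2}-\av{d}{1}$, because $\av{H(S)}{2}\ge\av{H(S)}{1}$. Apply Lemma~\ref{lem:nested}(b) twice on the left of~\eqref{eq:erase} and Lemma~\ref{lem:nested}(a) on the right:
\[
c\Delta_4-K\Delta_0+\kappa(c\Delta_2-K\Delta_1)\le\kappa K(\Delta_4+\Delta_1).
\]
These constants do not depend on $\kappa$. Choosing $\kappa=\min\{1,c/K\}$ gives $\Delta_2\le K\Delta_0$.

\emph{Bound on $\Delta_3$.} We have
\begin{align*}
&\av{H(S|Y,Z)}{3}=H(S^N|Y^N,Z^N,W)\\
&=H(S^N|Y^N,W)-H(Z^N|Y^N,W)\\
&\quad+H(Z^N|S^N,Y^N,W)\\
&\ge\av{H(S|Y)}{1}-\av{H(Z|Y)}{2}+\av{H(Z|V)}{1}.
\end{align*}
Rearranging,
\begin{align*}
&\av{H(S|Y,Z)}{1}-\av{H(S|Y,Z)}{3}\\
&\le\av{H(Z|Y)}{2}-\av{H(Z|Y)}{1}+\av{I(X;Z|S,Y)}{1}.
\end{align*}
The right side is at most $K(\Delta_1+\Delta_2)$, by Lemma~\ref{lem:nested}(a) and (P2). Lemma~\ref{lem:nested}(c) with $Y^*=(Y,Z)$ completes the proof.
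\end{proof}

\subsection{The single-letter bound}

\begin{thm}{\bf Binning is optimal for small weights.}
\label{thm:main}
Let the channel and $\rho$ be regular. There is $\ep_0>0$ such that, for all $\ep\in[0,\ep_0]^3$, every $N$, every encoder and every estimate $\hat S^N(Y^N)$,
\begin{align}
&I(W;Y^N)+\ep_2I(V^N;Z^N|W)+\ep_3I(V^N;Z^N)\nonumber\\
&\qquad-\ep_4\textstyle\sum_i\EE\rho(S_i,\hat S_i)\;\le\;NJ^*_\ep.
\label{eq:main}
\end{align}
Every maximizer of $J_\ep$ has $r_1>0$, and corresponds to an auxiliary $U$ with values in $\mathcal U$ and $X=U(S)$.
\end{thm}

The optimal pre-coder thus draws on one fixed set of strategies, and only their joint law with the state changes with $\ep$. This is the discrete counterpart of partial ``pre-cancellation''.

\begin{proof}
Let $m$ be the average over $i$ of the laws of $\pi_i^0$. By~\eqref{eq:ck} and $H(S^N|W)=NH(S)$, we have $I(W;Y^N)\le Nr_1(m)$. Since the channel is memoryless, $I(V^N;Z^N)\le Nr_3(m)$. Next,
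\begin{align*}
&I(V^N;Z^N|W)\\
&\le I(S^N;Z^N|W)+I(X^N;Y^N,Z^N|S^N,W)\\
&\le NH(S)-\av{H(S|Z)}{3}+\av{I(X;Y,Z|S)}{0}\\
&\le Nr_2(m)+K\Delta_0 .
\end{align*}
The second step uses the chain rule and the fact that conditioning reduces entropy. The third uses (P2) and Lemmas~\ref{lem:nested}(a) and~\ref{lem:key}. The estimate $\hat S_i$ is a function of $Y_i$ and observation 1, so the same two lemmas give
\[
\textstyle\sum_i\EE\rho(S_i,\hat S_i)\ge\av{B}{1}\ge-Nr_4(m)-K\Delta_0 .
\]
The left side of~\eqref{eq:main} is therefore at most $NJ_\ep(m)+K\ep_0\Delta_0$. By~\eqref{eq:gap} and~\eqref{eq:growth2}, $NJ_\ep(m)\le NJ_\ep^*-c\Delta_0$. This proves~\eqref{eq:main} when $\ep_0$ is small.

By~\eqref{eq:gap} and~\eqref{eq:growth2}, every maximizer is supported on $\{a_u\}$. Its rate is $r_1\ge C-K\ep_0>0$.
\end{proof}

\section{New capacity results}
\label{sec:app}

\subsection{State estimation}

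\begin{thm}{\bf The capacity--distortion trade-off at high rates.}
\label{thm:est}
Let the channel and $\rho$ be regular. For $0\le\lambda\le\ep_0$, the maximum of $R-\lambda D$ over the achievable region equals its maximum over $\Rc_1$.

Suppose also that for every capacity-achieving $U$ with values in $\mathcal U$, and its Bayes estimate $\hat s$, the quantity
\begin{equation}
\EE[\rho(S,\hat s(U,Y))\mid U=u,S=s]
\label{eq:cond}
\end{equation}
depends on $u$ for some $s$. Then there is $R_0<C$ such that the achievable region and $\Rc_1$ coincide for $R\ge R_0$.
\end{thm}

\begin{proof}
The first claim follows from Fano's inequality, Th.~\ref{thm:main} with $\ep=(0,0,\lambda)$, and Th.~\ref{thm:sut}.

For the second, take $\ep=(0,0,\ep_0)$ and $R_0=r_1(m_\ep)$. Suppose that $R_0=C$. Then~\eqref{eq:gap} shows that $Q_\ep=Q$ and that $m_\ep$ is supported on atoms. At each of these atoms, $d$ and $d_\ep$ vanish together with their derivatives along $F_u$. The same is then true of
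\[
d_\ep(p)-d(p)=\EE_p[\xi_\ep(S)-\xi(S)]+\ep_0B(p).
\]
The tangent of $B$ at $p_u$ is $p\mapsto\EE_p\rho(S,\hat s(u,Y))$. So~\eqref{eq:cond} equals $(\xi(s)-\xi_\ep(s))/\ep_0$ for all such $u$, contrary to the hypothesis. Hence $R_0<C$.

The least distortion $D_1(R)$ in $\Rc_1$ is convex, with slope at least $1/\ep_0$ to the right of $R_0$. Each point $(R,D_1(R))$ with $R_0\le R<C$ therefore maximizes $R-\lambda D$ for some $0<\lambda\le\ep_0$. By the first claim, no smaller distortion is achievable at that rate. The case $R=C$ follows because $\Rc_1$ is closed.
\end{proof}

\subsection{The cognitive interference channel}

\begin{thm}{\bf Optimality of ``primary decodes cognitive''.}
\label{thm:cog}
Consider a regular channel in strong interference, with an oblivious cognitive receiver and a fixed primary input law $P_S$. For all $\mu\ge\mu_0:=1+1/\ep_0$, the maximum of $\mu R_1+R_2$ over the capacity region is attained in the region~\eqref{eq:rtd}.
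\end{thm}

\begin{proof}
Take $\rho=0$. Up to terms $o(N)$, Fano's inequality gives
\begin{align*}
NR_1&\le I(W_1;Y^N),\\
NR_2&\le I(W_2;Z^N|F,W_1)\le I(V^N;Z^N|W_1).
\end{align*}
Since $(W_2,F)$ determines $S^N$, \eqref{eq:strong} also gives
\begin{align*}
N(R_1+R_2)&\le I(X^N;Y^N|W_2,F)+I(W_2;Z^N|F)\\
&\le I(V^N;Z^N).
\end{align*}
Weight these three bounds by $\mu-1+\beta$, $\beta$ and $1-\beta$. By Th.~\ref{thm:main},
\[
\mu R_1+R_2\le\min_{\beta\in[0,1]}\max_m\big[(\mu-1+\beta)r_1+\beta r_2+(1-\beta)r_3\big].
\]
The bracket is concave in $m$ and affine in $\beta$, so it has a saddle point $(m^*,\beta^*)$. Its value there is $\mu r_1+\min\{r_2,r_3-r_1\}$. By Th.~\ref{thm:main}, $m^*$ has $X=U(S)$ and $r_1>0$. Also $r_1\le I(X;Y|S)\le I(X;Z|S)\le r_3$. Hence the pair $(r_1,\min\{r_2,r_3-r_1\})$ lies in~\eqref{eq:rtd} and attains the bound.
\end{proof}

The region~\eqref{eq:rtd} is closed and convex. So, as in Th.~\ref{thm:est}, if one of its maximizers at $\mu_0$ has $R_1<C$, it equals the capacity region at all larger cognitive rates. Some restriction on $\mu$ is necessary: with a single primary input letter the model is a broadcast channel, and~\eqref{eq:rtd} gives $R_2=0$.

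\subsection{An example}

Let $S$ be a fair bit and $0<q_2\le q_0<q_1<1/2$. The output $Y$ is the bit $X$, flipped with probability $q_0$ if $X=S$ and with probability $q_1$ otherwise. The output $Z$ is $X$ flipped with probability $q_2$, so the primary receiver hears only the cognitive transmitter. The channel is regular. It is in strong interference, because for each state $Y$ is a degraded version of $Z$.

By symmetry and the uniqueness of $(Q,\xi)$ shown in the proof of Lemma~\ref{lem:atoms}, $d(p)=H_p(Y)-H_p(S)+C$. Under a non-constant strategy, $Y$ is $S$ passed through a binary symmetric channel, so $d\ge C$. Hence $\mathcal U$ consists of the constant strategies and $U=X$. By concavity the maximizers may be taken symmetric, with $\Pr[X\ne S]=\gamma$. With $h$ the binary entropy function, they give
\[
R_1=h(\gamma)-h\big(q_0+\gamma(q_1-q_0)\big),\qquad R_2=1-h(\gamma),
\]
and the sum-rate constraint holds. The rate $R_1$ is maximized at a unique $\gamma^*\in(0,1/2)$, where $R_2$ has non-zero derivative. So $\gamma^*$ does not maximize $\mu_0R_1+R_2$. The curve above is therefore the exact boundary of the oblivious capacity region on an interval $\gamma_0\le\gamma\le\gamma^*$ of positive length.

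\section{On the limits of binning}
\label{sec:counter}

\begin{thm}{\bf The inner bound of~\cite{Sut} is not tight.}
\label{thm:counter}
Each of the following holds for some finite channel and some finite distortion matrix.
\begin{itemize}
\item[(a)] For any given integer $k>70$: the pair $(k/2,0)$ is achievable, but every $(R,0)\in\Rc_1$ has $R\le k/2-(k-70)/66$.
\item[(b)] For any given $L$: the achievable region is strictly larger than $\Rc_L$.
\item[(c)] The pair $(0,0)$ is achievable, but the least distortion in $\Rc_1$ is positive.
\item[(d)] The channel and the distortion matrix are regular, and the achievable region is strictly larger than $\Rc_1$.
\end{itemize}
\end{thm}

Part (d) shows that the restriction on $\lambda$ in Th.~\ref{thm:est} cannot be removed. Our code pairs two channel uses, and the channel randomness in each use decides what the receiver learns about the state of the other.

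\subsection{The channel}

Let $\FF$ be the field with $2^k$ elements, and fix $\omega\in\FF\setminus\{0,1\}$. The state is $S=(M,\sigma)$. The mode $M$ equals $1$ or $2$ with probability $\alpha\le1/2$ each, and equals $0$ otherwise. In modes 1 and 2 the vector $\sigma$ is uniform on $\FF^2$, and in mode 0 it is zero. The input is $x\in\FF^2$, and the output always reveals $M$. The reconstruction is an affine line in $\FF^2$.
\begin{itemize}
\item \emph{Mode 0.} Nothing else is received, and the distortion is zero.
\item \emph{Mode 1.} The channel draws $A$ uniformly from $\FF$. It outputs $A$ and $\sigma_j+x_j^2+Ax_j$ for $j=1,2$. The admissible lines are the level sets of $\sigma_1$, of $\sigma_2$ and of $\sigma_3:=\sigma_1+\sigma_2$.
\item \emph{Mode 2.} The channel draws $\Theta$ uniformly from $\{1,2,3\}$. It outputs $\Theta$ and $G_\Theta$, where
\[
G_1=x,\qquad G_2=\sigma+\omega x,\qquad G_3=G_1+G_2.
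\]
The admissible lines are the level sets of $\phi_a(\sigma):=\sigma_2+a\sigma_1$, for any $a\in\FF$.
\end{itemize}
In modes 1 and 2 the distortion is zero if the line is admissible and contains $\sigma$, and is one otherwise.

\subsection{Achievable scheme}

\begin{lem}
\label{lem:ach}
The pair $(\alpha k,0)$ is achievable.
\end{lem}

\begin{proof}
Consider one use in mode 1 with state $\sigma'$ and one use in mode 2 with state $\sigma''$. The encoder finds $g_j=(v_j,w_j)\in\FF^2$, $j=1,2$, such that
\[
w_j+v_j^2=\sigma'_j\quad(j=1,2),\qquad g_2+\omega g_1=\sigma''.
\]
Eliminating $g_2$ and $w_1$ leaves
\[
(\omega+\omega^2)v_1^2=\sigma'_2+\omega\sigma'_1+\sigma''_2+(\sigma''_1)^2 .
\]
This has a solution, since $\omega+\omega^2\ne0$ and squaring is a bijection of $\FF$. Put $g_3=(v_3,w_3)=g_1+g_2$. Squaring is additive, so $w_3+v_3^2=\sigma'_3$.

To send $t\in\FF$, the encoder transmits $(v_1,v_2)$ in mode 1 and $g_1+(0,t)$ in mode 2. The mode 1 output gives $w_j+Av_j=\phi_A(g_j)$ for $j=1,2$, and hence for $j=3$. The mode 2 output is
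\[
G_\Theta=g_\Theta+(0,c_\Theta t),\qquad(c_1,c_2,c_3)=(1,\omega,1+\omega).
\]
The receiver computes $\phi_A(G_\Theta)+\phi_A(g_\Theta)=c_\Theta t$, which gives $t$ and then $g_\Theta$. It now knows
\[
\sigma'_\Theta=w_\Theta+v_\Theta^2\quad\text{and}\quad\phi_A(\sigma'')=\phi_A(g_2)+\omega\phi_A(g_1).
\]
So both uses have zero distortion, and $k$ bits are delivered.

Both ends know all the modes, so they can pair the $j$th use in mode 1 with the $j$th use in mode 2. With probability tending to one this gives $(\alpha-o(1))N$ pairs and leaves $o(N)$ uses in these modes unpaired.
\end{proof}

\subsection{Evaluation of the single-letter bound}

We may assume that $X$ is a function of $(U,S)$. Indeed, adding the encoder's independent randomness to $U$ leaves $I(U;S)$ unchanged and cannot decrease $I(U;Y)$. Then
\begin{align}
I(U;Y)-I(U;S)&=I(V;Y)-H(S)+H(S|U,Y)\nonumber\\
&\le H(S|U,Y),
\label{eq:resid}
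\end{align}
because $I(V;Y)\le H(Y|A,\Theta)\le H(M)+4\alpha k=H(S)$.

In the next two lemmas we condition on the value of $U$ and on the mode. Thus $\sigma$ has an arbitrary law and $x$ is an arbitrary function of $\sigma$. The first is a universal hashing argument~\cite{CW}.

\begin{lem}
\label{lem:m1}
In mode 1, zero distortion implies $H(\sigma|Y)\le2$.
\end{lem}

\begin{proof}
All states compatible with the output lie on one admissible line through $\sigma$. The three such lines contain fewer than $3\cdot2^k$ other points. Consider a state $\tilde\sigma\ne\sigma$ with input $\tilde x$. If $\tilde x=x$, it never gives the same output as $\sigma$. If $\tilde x\neq x$, it does so for at most one value of $A$. So the expected number of compatible states is at most 4, and Jensen's inequality gives the claim.
\end{proof}

\begin{lem}
\label{lem:m2}
In mode 2, zero distortion implies $H(\sigma|Y)\le k-(k-4)/33$.
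\end{lem}

\begin{proof}
Each $G_j$ is a function of $\sigma$, and any two of them determine $\sigma=G_2+\omega G_1$. Each $G_j$ confines $\sigma$ to a line, so $e_j:=k-H(\sigma|G_j)\ge0$. Since $H(\sigma)\le2k$,
\[
I(G_1;G_2)=H(\sigma)-H(\sigma|G_1)-H(\sigma|G_2)\le e_1+e_2 .
\]
Scaling and translating the reconstruction lines gives a line $\Lambda_1\ni G_1$ that is a function of $G_2$, and a line $\Lambda_2\ni G_2$ that is a function of $G_1$. Both have one of the $2^k$ admissible directions.

We first show that these lines have small entropy when $e_1$ and $e_2$ are small. Let $G_1'$ be a conditionally independent copy of $G_1$ given $\Lambda_1$, and put $\tau=\Pr[G_1'=G_1]$. Two distinct points determine a line, so
\begin{align*}
H(\Lambda_1)+2H(G_1|\Lambda_1)&=H(G_1,G_1',\Lambda_1)\\
&\le2H(G_1)+\tau k.
\end{align*}
Also
\[
k-e_2=H(G_1|G_2)\le H(G_1'|\Lambda_1,G_1)\le1+(1-\tau)k,
\]
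so $\tau k\le e_2+1$. Since $I(G_1;\Lambda_1)\le I(G_1;G_2)$, we get $H(\Lambda_1)\le2e_1+3e_2+1$. The same argument bounds $H(\Lambda_2)$. With $\Lambda=(\Lambda_1,\Lambda_2)$,
\[
H(\Lambda)\le5(e_1+e_2)+2 .
\]

Next, for each value $l$ of $\Lambda$,
\begin{equation}
H(\sigma|G_1,\Lambda=l)+H(\sigma|G_3,\Lambda=l)\le k .
\label{eq:lines}
\end{equation}
If the two lines are not parallel, $G_3=G_1+G_2$ determines both summands. The second term is then zero, and the first is at most $k$. If they are parallel, $\sigma=G_2+\omega G_1$ lies on a fixed line, so $H(\sigma|\Lambda=l)\le k$. The left side of~\eqref{eq:lines} is at most this entropy, because $\sigma$ and $(G_1,G_3)$ determine each other.

Removing the conditioning in~\eqref{eq:lines} gives $2k-e_1-e_3\le k+2H(\Lambda)$. Hence $11(e_1+e_2+e_3)\ge k-4$. Finally, $H(\sigma|Y)=k-(e_1+e_2+e_3)/3$.
\end{proof}

\begin{proof}[Proof of Th.~\ref{thm:counter}]
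(a) By~\eqref{eq:resid} and the last two lemmas, $(R,0)\in\Rc_1$ implies
\begin{equation}
R\le\alpha\Big(k-\frac{k-70}{33}\Big).
\label{eq:single}
\end{equation}
Take $\alpha=1/2$, delete mode 0, and compare with Lemma~\ref{lem:ach}.

(b) For blocks, \eqref{eq:resid} reads $LR\le H(S^L|U,Y^L)$. Condition on the mode pattern, and call a use active if its mode is not 0. The two lemmas apply when exactly one use is active. Otherwise each active use contributes at most $2k$. The expected number of active uses that share their block with another is at most $4\alpha^2L(L-1)$. So~\eqref{eq:single} holds with $8k(L-1)\alpha^2$ added to its right side. For $k>70$ and small $\alpha$ the total is below $\alpha k$.

(c) In (a), append to the state an independent i.i.d.\ component $S_0$ that the channel ignores. Set the distortion to one whenever $S_0$ is not reproduced exactly. Choose $H(S_0)$ strictly between the right side of~\eqref{eq:single} and $k/2$. Sending a compressed $S_0^N$ as the message achieves $(0,0)$. In $\Rc_1$, zero distortion makes $S_0$ a function of $(U,Y)$. The computation in~\eqref{eq:resid} then bounds the rate by $H(\sigma|U,S_0,Y)-H(S_0)$. This is negative, by the two lemmas applied given $(U,S_0)$. Since $\Rc_1$ is closed, its least distortion is positive.

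(d) In (a), distinct inputs give distinct output laws in every state. Replace the output by a uniform letter with probability $\nu\in(0,1)$; the channel becomes regular. Then change the entries of $\rho$ by at most $\nu$ to make it regular.

As $\nu\to0$, these problems have achievable pairs that tend to $(k/2,0)$. To see this, fix a long code from Lemma~\ref{lem:ach} and apply Th.~\ref{thm:sut} to blocks of that length with $U=W$. The resulting rate and distortion converge as $\nu\to0$. Suppose that such pairs lay in the respective regions $\Rc_1$. The measures $m$ range over a compact set, and $r_1,r_4$ are jointly continuous in $(m,T,\rho)$. So $(k/2,0)$ would lie in $\Rc_1$ for $\nu=0$, contradicting (a).
\end{proof}

\section{Conclusion and Future Work}
\label{sec:end}

For regular channels and distortion measures, single-letter binning gives the best trade-off between message rate and information about the interference when the message rate has a large enough weight. For the same channels in strong interference, the scheme of~\cite{RTD} is optimal at such weights if the cognitive receiver is oblivious. In general, single-letter binning does not give the capacity--distortion function, and neither does any fixed multi-letter extension of it.

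Our threshold $\ep_0$ is not explicit. The converse does not cover channels with zero transition probabilities, Bayes risks that are not smooth at the atoms, or a cognitive receiver that knows the primary codebook. We make no claim about the Gaussian cognitive interference channel. It would be useful to find a general inner bound that contains both binning and the paired code of Section~\ref{sec:counter}.

\end{document}
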